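\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title{RootNet: Stable Representation of Chebyshev Expansions by RePU Networks
with Minimal Depth and a Square-Root Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Li and Yu [arXiv:1911.05467] showed that a Chebyshev expansion over a
downward closed set of $N$ multi-indices can be turned, without error, into a
deep network of rectified power units (RePU) with $\cO(N)$ nodes and nonzero
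weights. However, neither the depth nor the number of nodes of their ChebNets is
optimal, and the evidence for stability is numerical. In this paper we give a
new construction, called RootNet. For every activation power $s\ge2$ and every
downward closed set of total degree $n$ in $d$ variables, it has
$\lceil\log_s n\rceil$ hidden layers, at most $\min\{CN,C^d\sqrt N\}$ nodes and
at most $CN$ nonzero weights, where $C$ depends only on $s$. The depth is
exactly minimal, the number of weights has optimal order, and so has the number
of nodes in each fixed dimension. The weights are affine functions of the
Chebyshev coefficients, and we prove that errors in the weights are amplified by
at most a fixed power of $N$. For total degree spaces we also determine the
least number of nodes at every depth and in every dimension, up to a factor
polynomial in $n+d$. It follows that the factor $C^d$ is unavoidable for
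$s\ge3$, and that in these spaces one extra layer replaces it by a polynomial
factor.
\end{abstract}

\noindent\textbf{Keywords:} Rectified power units, Chebyshev expansion, Downward
closed set, Minimal depth, Stability

\noindent\textbf{MSC Classification:} 41A10, 65D15, 68Q25, 68T07

\section{Introduction}

Neural networks with one hidden layer are already universal approximators
\cite{Cybenko}, so a central task in the theory of deep networks is to find out
how many layers, nodes and weights a given function requires. For smooth
functions the usual route goes through polynomials. Networks of rectified linear
units (ReLU) can emulate polynomials only approximately, at a cost that grows
with the accuracy \cite{Yarotsky,OS}. No such error occurs with the rectified
power units (RePU)
\begin{equation}
\sigma_s(t)=\max\{0,t\}^s,\qquad s=2,3,\ldots
\end{equation}
Exact RePU representations of polynomials go back to Mhaskar \cite{Mhaskar}. Li,
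Tang and Yu \cite{LTY,PowerNet} obtained representations of linear size from
power series. Since the monomial basis is badly conditioned, the same authors
then introduced ChebNets, which start from a Chebyshev expansion. Their most
general result reads as follows. Here $P_\Lambda$ is the span of the monomials
$x^\nu$, $\nu\in\Lambda$.

\begin{theorem}[Tang, Li and Yu \cite{ChebNet}]\label{thm:old}
Let $\Lambda\subset\bbN_0^d$ be a downward closed set with $N$ elements and with
degree $n_j\ge1$ in the $j$-th variable. Every $p\in P_\Lambda$ is realized
exactly by a $\sigma_2$ network with at most
$\sum_{j=1}^d\lfloor\log_2n_j\rfloor+d$ hidden layers and $\cO(N)$ nodes and
nonzero weights.
\end{theorem}

For $d=1$ and general $s$, they obtain $\lceil\log_sn\rceil+1$ hidden layers,
$\cO(n)$ nodes and $\cO(sn)$ weights. Throughout, $n$ denotes the total degree.

Several related results are known. Opschoor, Schwab and Zech \cite{OSZ} treat
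all $s$ and all downward closed sets, with size $\cO(N)$ and depth
$\cO(\log N)$. He, Mao and Xu \cite{HMX} reach the minimal depth
$L=\lceil\log_sn\rceil$, using $2L(s^L+1)^d$ nodes, $2(2L+d)(s^L+1)^d$ nonzero
weights, and a bound on the weights that is superexponential in $n$. Hu and Xu
\cite{HuXu} determine optimal depths in a different regime, where the activation
power may be as large as the degree.

The square root that appears in this paper comes from algebraic complexity.
Paterson and Stockmeyer \cite{PS} evaluate a univariate polynomial with
$\cO(\sqrt n)$ nonscalar multiplications. Their method has a Chebyshev version
\cite{CCS} and a depth-optimal version \cite{BMTH}, so for $d=1$ and $s=2$ the
counts below are essentially known. Lovett \cite{Lovett} evaluates polynomials
of total degree $n$ with $(nd)^{\cO(1)}\binom{n+d}{d}^{1/2}$ multiplications,
with no constraint on the depth. For the activation $t^s$, Kileel, Trager and
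Bruna \cite{KTB} bound the widths that suffice at minimal depth by iterating a
theorem of Fr\"oberg, Ottaviani and Shapiro \cite{FOS}; see \cite{DR} for recent
work on such architectures. For total degree spaces in a fixed dimension, the
widths stated in \cite{KTB} add up to $\cO(N^{(d+1)/(2d+1)})$, and the same
argument with the full strength of \cite{FOS} gives $\cO(\sqrt N)$.

However, this last argument only proves existence and gives no control of the
weights. It also makes no use of sparsity, which is the purpose of
Theorem~\ref{thm:old}. For a hyperbolic cross it gives about $n^{d/2}$ nodes,
although $N=\cO(n\log^{d-1}n)$. For general downward closed spaces we know of no
earlier construction of size $\cO(N)$ at minimal depth, and of none with
$\cO(\sqrt N)$ nodes at any depth.

In this paper we obtain both in one network, which we call RootNet. We write
each basis polynomial as an entry of a product of $s^L$ small matrices, and we
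order the factors according to the binary digits of the multi-index so that very
few distinct partial products occur. With $C$ depending only on $s$, the results
are the following.
\begin{enumerate}
\item For every downward closed set, RootNets have $\lceil\log_sn\rceil$ hidden
layers, at most $\min\{CN,C^d\sqrt N\}$ nodes and at most $CN$ nonzero weights
(Theorem~\ref{thm:main}).
\item Almost every $p\in P_\Lambda$ requires $\lceil\log_sn\rceil$ hidden
layers, $2\sqrt N-2d-4$ nodes and $N$ nonzero weights (Theorem~\ref{thm:lower}).
\item For the space of total degree $n$ and any depth $L\ge\lceil\log_sn\rceil$,
the least number of nodes is $\max\{\sqrt N,\,N/\binom{s^{L-1}+d}{d}\}$, up to a
factor polynomial in $n+d$ (Theorem~\ref{thm:total}). In particular, the factor
$C^d$ in the first item cannot be avoided when $s\ge3$.
\item RootNets are provably stable. For $|p|\le1$ on $[-1,1]^d$, accuracy
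$\veps$ needs only $\cO(\log(N/\veps))$ bits per weight, uniformly in $d$
(Theorem~\ref{thm:stable}).
\end{enumerate}

Section~2 contains the construction and the lower bounds. Section~3 applies the
construction to smooth functions, Section~4 proves stability, and Section~5
concludes. The result on total degree spaces is proved in the appendix.

\section{Construction of RootNets}

We begin with notation. A network with $L$ hidden layers is a sequence of
matrices and vectors $\Phi=((A_1,b_1),\ldots,(A_{L+1},b_{L+1}))$. Its
realization $R(\Phi):\bbR^d\to\bbR$ is given by
\[
z_0=x,\qquad z_\ell=\sigma_s(A_\ell z_{\ell-1}+b_\ell)\quad(1\le\ell\le L),
\qquad R(\Phi)(x)=A_{L+1}z_L+b_{L+1}.
\]
The \emph{nodes} are the components of $z_1,\ldots,z_L$, and the \emph{weights}
are the entries of all $A_\ell$ and $b_\ell$. This is the model of
\cite{ChebNet}; there are no skip connections. The symbol $C$ denotes constants
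that depend only on $s$ and may change from line to line.

A finite set $\Lambda\subset\bbN_0^d$ is \emph{downward closed} if
$\nu\in\Lambda$ and $0\le\mu\le\nu$ (componentwise) imply $\mu\in\Lambda$. We
put $|\nu|=\sum_j\nu_j$, $N=|\Lambda|$ and $n=\max_{\nu\in\Lambda}|\nu|$, and we
always assume $n\ge2$. Since $\Lambda$ contains the box below each of its
elements,
\begin{equation}\label{eq:box}
\prod_{j=1}^d(\nu_j+1)\le N\quad(\nu\in\Lambda),\qquad 3\le n+1\le N.
\end{equation}
Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind,
with $U_{-1}=0$. The products $T_\nu(x)=\prod_jT_{\nu_j}(x_j)$, $\nu\in\Lambda$,
form a basis of $P_\Lambda$. We also use the hierarchical Chebyshev basis of
\cite{ChebNet}: $\hat T_k$ is the product of the $T_{2^r}$ over the powers $2^r$
in the binary expansion of $k$.

The next two lemmas collect elementary facts on Chebyshev polynomials and RePUs.

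\begin{lemma}\label{lem:cheb}
\emph{(a)} For $k\in\bbN_0$,
\[
M(t):=\begin{pmatrix}t&t-1\\t+1&t\end{pmatrix}
\quad\text{satisfies}\quad
M(t)^k=\begin{pmatrix}T_k(t)&(t-1)U_{k-1}(t)\\(t+1)U_{k-1}(t)&T_k(t)\end{pmatrix}.
\]
\emph{(b)} We have $T_k=\sum_{l\le k}h_{kl}\hat T_l$ with
$\sum_l|h_{kl}|\le(k+1)^2$.
\end{lemma}

\begin{proof}
(a) The matrix $M$ has trace $2t$ and determinant $1$, so
$M^{k+1}=2tM^k-M^{k-1}$. This is the Chebyshev recurrence, and the formula holds
for $k=0,1$.

(b) If $k$ is zero or a power of two, then $T_k=\hat T_k$. If $2^r<k<2^{r+1}$,
then $T_k=2T_{2^r}T_{k-2^r}-T_{2^{r+1}-k}$, and both $k-2^r$ and $2^{r+1}-k$ are
less than $2^r$. Since $T_{2^r}\hat T_l=\hat T_{2^r+l}$ for $l<2^r$, induction
on $r$ gives $\sum_l|h_{kl}|\le3^r\le k^2$.
\end{proof}

\begin{lemma}[Polarization]\label{lem:prod}
For all $y\in\bbR^s$,
\[
y_1\cdots y_s=\frac1{2^{s-1}s!}\sum_{\epsilon\in\{\pm1\}^s}
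\epsilon_1\cdots\epsilon_s\,\sigma_s(\epsilon\cdot y).
\]
\end{lemma}

\begin{proof}
In $\sum_\epsilon\epsilon_1\cdots\epsilon_s(\epsilon\cdot y)^s$ only monomials
with all exponents odd survive, so this sum equals $2^ss!\,y_1\cdots y_s$.
Insert $t^s=\sigma_s(t)+(-1)^s\sigma_s(-t)$ and replace $\epsilon$ by
$-\epsilon$ in the second part.
\end{proof}

\subsection{Networks for products of matrices}

Fix $q\le8$. A \emph{letter} is a $q\times q$ matrix whose entries have the form
$ax_j+b$ with $a,b\in\{0,\pm1\}$. A \emph{word} $w$ is a finite sequence of
letters. We write $V(w)$ for their product, with $V=I$ for the empty word, and
$\langle w\rangle$ for the $(1,1)$ entry of $V(w)$. Subwords are always
contiguous. The following definition records which partial products a family of
words can share.

\begin{definition}
A \emph{scheme} of height $L$ for words $(w_\nu)_{\nu\in\Lambda}$ consists of
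the following data.
\begin{itemize}
\item Finite sets of words $\cD_0,\ldots,\cD_{L-1}$. The words in $\cD_0$ have
length at most one. For $\ell\ge1$, every word in $\cD_\ell$ is a concatenation
of $s$ words from $\cD_{\ell-1}$.
\item For every $\nu$, a level $\ell\in\{1,\ldots,L\}$ and a factorization
$w_\nu=u_{\nu,1}\cdots u_{\nu,s}$ into words from $\cD_{\ell-1}$. We call
$(\ell;u_{\nu,2},\ldots,u_{\nu,s})$ the \emph{tail} of $\nu$.
\end{itemize}
The \emph{cost} of the scheme is
$G=L+\sum_\ell|\cD_\ell|+(\text{number of distinct tails})$.
\end{definition}

\begin{lemma}\label{lem:net}
Suppose that $(w_\nu)_{\nu\in\Lambda}$ has a scheme of height $L$ and cost $G$.
Then every sum $\sum_\nu a_\nu\langle w_\nu\rangle$ is realized on $\bbR^d$ by a
$\sigma_s$ network with $L$ hidden layers, at most $CG$ nodes and at most
$C(G+N)$ nonzero weights. The architecture depends only on the scheme. The
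weights are affine functions of $a$ and are bounded by $C(1+\|a\|_1)$.
\end{lemma}

\begin{proof}
Consider $s$ matrices whose entries are affine functions of $z_{\ell-1}$. Their
product involves $q^{s+1}$ scalar products of $s$ factors. By
Lemma~\ref{lem:prod}, its entries are fixed linear combinations of
$2^sq^{s+1}\le C$ nodes in layer $\ell$. We call this group of nodes a
\emph{gate}, and the product its \emph{output}. The output is linear in
$z_\ell$, so it can be used in the factors of the next layer. In layer $\ell$ we
place the following gates.
\begin{itemize}
\item If $\ell<L$, a \emph{word gate} for each $w\in\cD_\ell$. It computes
$V(w)$ from a fixed factorization of $w$ over $\cD_{\ell-1}$.
\item A \emph{tail gate} for each tail $(\ell;u_2,\ldots,u_s)$. It computes
\[
\Big(\sum_\nu a_\nu V(u_{\nu,1})\Big)V(u_2)\cdots V(u_s),
\]
where the sum runs over the $\nu$ with this tail.
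\item If $\ell\ge2$, one \emph{carry gate}. It computes $Q\,I\cdots I$, where
$Q$ is the sum of the outputs of the tail and carry gates of layer $\ell-1$.
\end{itemize}
The first layer is well defined because $V(u)$ is affine in $x$ for $u\in\cD_0$.
The network returns the $(1,1)$ entry of the sum of the outputs of the tail and
carry gates of layer $L$. This is $\sum_\nu a_\nu\langle w_\nu\rangle$.

There are at most $G$ gates. Each use of a gate output, a letter or $I$ as a
summand in a factor, or in the final sum, creates at most $C$ weights. There are
at most $C(G+N)$ such uses. The coefficients $a_\nu$ enter only linearly, in the
first factors of the tail gates, which gives the last two assertions.
\end{proof}

Collecting the terms with a common tail is the idea of Paterson and Stockmeyer
\cite{PS}. To count the sets $\cD_\ell$ at low levels we use a simple
observation. A \emph{run} of a word is a maximal subword made of copies of one
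letter. The \emph{$\ell$-blocks} of a word of length $s^k$, $k\ge\ell$, are the
words obtained by cutting it into consecutive parts of length $s^\ell$.

\begin{lemma}\label{lem:runs}
A word of length $s^k$ with at most $r$ runs has at most $2r$ distinct
$\ell$-blocks for each $\ell\le k$.
\end{lemma}

\begin{proof}
At most $r-1$ blocks meet more than one run. The others take at most $r$ values.
\end{proof}

\subsection{RootNets for downward closed polynomial spaces}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every integer $s\ge2$ there is a constant $C$ with the following property.
Let $d\ge1$, and let $\Lambda\subset\bbN_0^d$ be a downward closed set with $N$
elements and total degree $n\ge2$. Then every
$p=\sum_{\nu\in\Lambda}c_\nu T_\nu$ is realized exactly on $\bbR^d$ by a
$\sigma_s$ network $\Phi_p$ with
\[
\lceil\log_sn\rceil\ \text{hidden layers},\quad
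\text{at most }\min\{CN,\,C^d\sqrt N\}\ \text{nodes},\quad
\text{at most }CN\ \text{nonzero weights}.
\]
The architecture depends only on $\Lambda$ and $s$, and the weights are affine
functions of $(c_\nu)$.
\end{theorem}

The idea is easiest to see for $d=1$, $s=2$ and $n=2^L$. Then
$T_k=\langle w\rangle$ for any word $w$ with $k$ letters $M(x)$ and $n-k$
letters $I$. Distribute the rarer letter between the two halves of $w$ according
to the low and the high binary digits of $\min\{k,n-k\}$, and fill up with the
other letter. Each half then takes only $\cO(\sqrt n)$ values.

In general we need to split the digits of all elements of $\Lambda$ without
losing powers of $\log N$. A \emph{digit} of $\mu\in\bbN_0^d$ is a pair $(j,k)$
such that $2^k$ occurs in the binary expansion of $\mu_j$. By \eqref{eq:box}, an
element of $\Lambda$ has at most $\sum_j\log_2(\mu_j+1)\le\log_2N$ digits.

\begin{lemma}\label{lem:split}
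The digits of every $\mu\in\Lambda$ can be partitioned into four sets
$\delta_1(\mu),\ldots,\delta_4(\mu)$ so that, as $\mu$ runs through $\Lambda$,
\begin{itemize}
\item[(a)] each of the pairs $(\delta_1,\delta_2)$ and $(\delta_3,\delta_4)$
takes at most $C^d\sqrt N$ values;
\item[(b)] each $\delta_r$ takes at most $C^dN^{3/8}$ values.
\end{itemize}
\end{lemma}

\begin{proof}
Put $m=\log_2N$. For $\mu\in\Lambda$, let $e_j$ be the least nonnegative integer
with $\mu_j<2^{e_j}$. Let $\mathcal E$ be the set of vectors $e$ that occur. By
\eqref{eq:box} we have $|e|\le m+d$, and hence
\begin{equation}\label{eq:E1}
|\mathcal E|\le\sum_{e\in\bbN_0^d}2^{(m+d-|e|)/8}\le C^dN^{1/8}.
\end{equation}
Let $J_0=\{0\}$ and $J_l=(2^{l-2},2^{l-1}]\cap\mathbb Z$ for $l\ge1$. Then
$|J_l|\ge2^{l-2}$. The boxes $\prod_jJ_{e_j}$, $e\in\mathcal E$, are disjoint,
and they lie in $\Lambda$ because $\Lambda$ is downward closed. Therefore
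\begin{equation}\label{eq:E2}
\sum_{e\in\mathcal E}2^{|e|}\le4^dN.
\end{equation}

Next we choose where to cut the digits. Let $h=\lceil m/(4d)\rceil$ and
$e_j'=h\lfloor e_j/h\rfloor$. Then $|e|-|e'|\le d(h-1)\le m/4$. Also
$|e'|/h\le5d$, so $e'$ takes at most $\binom{6d}{d}\le64^d$ values. For each of
them fix a vector $\theta\in\bbN_0^d$ with
\[
\theta\le e',\qquad|\theta|=\min\{|e'|,\lfloor m/2\rfloor\}.
\]
Then
\begin{equation}\label{eq:rest}
|e|-|\theta|\le\max\{m/4,\ |e|-m/2+1\}\le m/2+d+1.
\end{equation}
Put a digit $(j,k)$ with $k<\theta_j$ into $\delta_1$ if $k$ is even and into
$\delta_2$ if $k$ is odd. Put a digit with $\theta_j\le k<e_j$ into $\delta_3$
if $k$ is even and into $\delta_4$ if $k$ is odd.

For fixed $\theta$, the pair $(\delta_1,\delta_2)$ takes at most
$2^{|\theta|}\le\sqrt N$ values, so it takes at most $64^d\sqrt N$ values in
all. By \eqref{eq:E1}--\eqref{eq:rest}, the number of values of
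$(\delta_3,\delta_4)$ is at most
\[
\sum_{e\in\mathcal E}2^{|e|-|\theta|}
\le|\mathcal E|N^{1/4}+\frac2{\sqrt N}\sum_{e\in\mathcal E}2^{|e|}
\le C^d\sqrt N.
\]
This proves (a). For fixed $e$, each $\delta_r$ is a subset of a fixed set with
at most $\frac12(m/2+d+1)+\frac d2$ elements, so it takes at most
$2^{d+1}N^{1/4}$ values. Together with \eqref{eq:E1} this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil\log_sn\rceil$ and $S=s^L$. We construct two schemes of height $L$
and use the cheaper one. There are five steps.

\medskip\noindent\textbf{(1) The letters.}
We take $q=8$. For a $2\times2$ matrix $Q$, let
\[
Q^{(1)}=Q\otimes I_2\otimes I_2,\qquad Q^{(2)}=I_2\otimes Q\otimes I_2,\qquad
Q^{(3)}=I_2\otimes I_2\otimes Q.
\]
We say that $Q^{(r)}$ acts in \emph{register} $r$. Let
$E=\operatorname{diag}(1,0)$. Our letters are $I$, $M(x_j)^{(r)}$ and
$(M(x_j)E)^{(r)}$. For any word $w$, the matrix $V(w)$ is the Kronecker product
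of the three products formed in the separate registers. So $\langle w\rangle$ is
the product of their $(1,1)$ entries.

For $k\ge1$, the \emph{brick} $[j,k]_r$ is the word consisting of $k-1$ letters
$M(x_j)^{(r)}$ followed by $(M(x_j)E)^{(r)}$. Lemma~\ref{lem:cheb}(a) gives
\begin{equation}\label{eq:EME}
E\,M(t)^kE=T_k(t)E.
\end{equation}
Hence, if the letters acting in register $r$, read in order, form a
concatenation of bricks, then this register contributes one factor $T_k(x_j)$ to
$\langle w\rangle$ for each brick $[j,k]_r$.

\medskip\noindent\textbf{(2) A scheme of cost at most $6N$.}
Let $w_\nu=[1,\nu_1]_2\cdots[d,\nu_d]_2$, omitting the $j$ with $\nu_j=0$. Then
$\langle w_\nu\rangle=T_\nu$. A subword of $w_\nu$ is determined by its number
of letters in each variable and by whether its last letter ends a brick. These
numbers form an element of $\Lambda$. So all the $w_\nu$ together have at most
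$2N$ distinct subwords.

Let $\cD_0$ consist of the subwords of length at most one. For $\ell\ge1$, let
$\cD_\ell$ consist of those with length in $[s^{\ell-1},s^\ell]$. A subword of
length at most $s$ is a concatenation of $s$ words from $\cD_0$. A subword of
length $k\in[s^{\ell-1},s^\ell]$, $\ell\ge2$, can be cut into $s$ parts of
length $\lfloor k/s\rfloor$ or $\lceil k/s\rceil$, and these lie in
$\cD_{\ell-1}$. This applies also to the words $w_\nu$, whose lengths are at
most $S$. We thus have a scheme of height $L$. Every subword lies in at most two
of the $\cD_\ell$, so the cost is at most $L+4N+N\le6N$.

If $S<s^2(d+1)$, then $N\le2^{n+d}\le C^d$, and the theorem follows from this
scheme and Lemma~\ref{lem:net}. From now on we assume $S\ge s^2(d+1)$.

\medskip\noindent\textbf{(3) A change of basis.}
For $\nu\in\Lambda$, let $i=i(\nu)$ be the least index with
$\nu_i=\max_{1\le j\le d}\nu_j$, and put
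\[
\psi_\nu(x)=T_{\nu_i}(x_i)\prod_{j\ne i}\hat T_{\nu_j}(x_j).
\]
Expand the factors of $T_\nu$ with $j\ne i$ by Lemma~\ref{lem:cheb}(b). Every
index $\nu'$ that arises satisfies $\nu'\le\nu$ and $\nu_i'=\nu_i$. Hence
$\nu'\in\Lambda$ and $i(\nu')=i$, so the corresponding product is $\psi_{\nu'}$.
Using \eqref{eq:box}, we obtain a linear map $c\mapsto a$ with
\begin{equation}\label{eq:basis}
p=\sum_{\nu\in\Lambda}a_\nu\psi_\nu,\qquad\|a\|_1\le N^2\|c\|_1.
\end{equation}

\medskip\noindent\textbf{(4) Words for the $\psi_\nu$.}
Let $g\ge1$ be the largest power of two not exceeding $S/(s^2(d+1))$. Then
\begin{equation}\label{eq:g}
4g\le\frac S{d+1},\qquad dg\le s^{L-2},\qquad\frac Sg<2s^2(d+1).
\end{equation}
Fix $\nu\in\Lambda$, and let $i=i(\nu)$ and $\nu_0=S-|\nu|$. The new word
$w_\nu$ will contain $\nu_i$ letters $X=M(x_i)^{(1)}$ and $\nu_0$ letters $I$.
Put $(Y,Z)=(X,I)$ if $\nu_i>\nu_0$, and $(Y,Z)=(I,X)$ otherwise. Thus $Y$ is the
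more frequent of the two letters, and it has to occur
\[
\rho=\max\{\nu_0,\nu_i\}\ge\frac S{d+1}\ge4g
\]
times. Let $\mu$ be obtained from $\nu$ by replacing $\nu_i$ with
$\min\{\nu_0,\nu_i\}$. Then $\mu\in\Lambda$ and $|\mu|+\rho=S$.

Call a digit $(j,k)$ of $\mu$ \emph{small} if $2^k<g$, and \emph{large}
otherwise. Its \emph{piece} is the following word of length $2^k$:
\[
\begin{cases}
2^k\text{ copies of }Z,&j=i,\\
[j,2^k]_2,&j\ne i\text{ and the digit is small},\\
[j,2^k]_3,&j\ne i\text{ and the digit is large}.
\end{cases}
\]
Take the partition $\delta_1(\mu),\ldots,\delta_4(\mu)$ from
Lemma~\ref{lem:split}. For $r=1,\ldots,4$, let $v_r$ consist of the pieces of
the small digits in $\delta_r(\mu)$, in lexicographic order, followed by fewer
than $g$ letters $Y$, so that the length $\lambda_r$ of $v_r$ is a multiple of
$g$. The pieces of all small digits have total length at most $d(g-1)$, so
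$\lambda_r\le dg\le s^{L-2}$. Fewer than $4g\le\rho$ letters $Y$ have been used.
Let $f$ consist of the pieces of the large digits, in lexicographic order,
followed by the rest of the $\rho$ letters $Y$. The lengths of $v_1,\ldots,v_4$
and $f$ add up to $S$.

Divide $S$ positions into $s^2$ consecutive intervals of length $s^{L-2}$. Write
$v_1,v_2,v_3,v_4$ at the beginning of the intervals numbered $1$, $2$, $s+1$,
$s+2$, respectively. Fill the remaining positions with the letters of $f$, in
their order. This defines $w_\nu$.

Register~1 contains exactly $\nu_i$ letters $X$. The letters of register~2 come
only from the $v_r$, and those of register~3 only from $f$. In each of these two
registers they form a concatenation of bricks. Altogether there is one brick for
each digit $(j,k)$ of $\nu$ with $j\ne i$. By step~(1),
$\langle w_\nu\rangle=\psi_\nu$.

\medskip\noindent\textbf{(5) A scheme of cost at most $C^d\sqrt N$.}
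Let $\cD_\ell$ be the set of all $\ell$-blocks of the words from step~(4).
Factor each $w_\nu$ at level $L$ into its $(L-1)$-blocks. Define the \emph{type}
of $\nu$ as
\[
\big(i,\ Y,\ (\lfloor\mu_j/g\rfloor)_{j=1}^d,\ \lambda_1,\ldots,\lambda_4\big).
\]
By \eqref{eq:g}, $\sum_j\lfloor\mu_j/g\rfloor<2s^2(d+1)$. So the number of types
is at most
\[
2d\cdot2^{2s^2(d+1)+d}\cdot(d+1)^4\le C^d.
\]
The type determines $f$ and the positions of its letters in $w_\nu$. The type
and $\delta_r(\mu)$ together determine $v_r$.

It follows that the first $(L-1)$-block of $w_\nu$ is determined by the type and
$(\delta_1,\delta_2)$, and the tail is determined by the type and
$(\delta_3,\delta_4)$. By Lemma~\ref{lem:split}(a), both $|\cD_{L-1}|$ and the
number of tails are at most $C^d\sqrt N$. Likewise, the $(L-2)$-block in a given
position is determined by the type and at most one $\delta_r$. By
Lemma~\ref{lem:split}(b), $|\cD_{L-2}|\le C^dN^{3/8}$.

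Finally, $w_\nu$ has at most $2\log_2N+9$ runs. Indeed, there are at most
$\log_2N$ pieces with at most two runs each, there are five groups of letters
$Y$, and each $v_r$ interrupts at most one run of $f$. The same bound holds for
every word in $\cD_{L-2}$. Since $L\le1+\log_2N$, Lemma~\ref{lem:runs} gives
\[
\sum_{\ell=0}^{L-2}|\cD_\ell|\le2L(2\log_2N+9)\,C^dN^{3/8}\le C^d\sqrt N.
\]

The cheaper of the two schemes therefore has cost
$G\le\min\{6N,C^d\sqrt N\}$. Apply Lemma~\ref{lem:net} to it, with $a=c$ for the
first scheme and with $a$ from \eqref{eq:basis} for the second. The resulting
network $\Phi_p$ has the stated properties.
\end{proof}

\begin{remark}
For $s=2$, the depth in Theorem~\ref{thm:main} never exceeds the bound in
Theorem~\ref{thm:old}, because $n\le\prod_j(n_j+1)$. For total degree spaces and
hyperbolic crosses, it drops from $d\lfloor\log_2n\rfloor+d$ to
$\lceil\log_2n\rceil$. For $d=1$ we have $\psi_\nu=T_\nu$, so the Chebyshev
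coefficients enter the network with no change of basis.
\end{remark}

\begin{remark}
We regard $s$ as fixed and have not optimized the dependence of $C$ on $s$. In
that respect the univariate bound $\cO(sn)$ of \cite{ChebNet} is better than
ours.
\end{remark}

\subsection{Optimality and dependence on the dimension}

The lower bounds follow from the standard counting of degrees and parameters, as
in \cite{PS,KTB}.

\begin{theorem}\label{thm:lower}
For Lebesgue almost every $p\in P_\Lambda$ the following holds. If a $\sigma_s$
network with $L$ hidden layers, $K$ nodes and $W$ nonzero weights agrees with
$p$ on a nonempty open set, then
\[
L\ge\lceil\log_sn\rceil,\qquad N\le W\le\tfrac14K^2+(d+2)K+1,\qquad
K\binom{s^{L-1}+d}{d}\ge N-1.
\]
In particular, $K\ge2\sqrt N-2d-4$ and $K\ge\sqrt{N/(d+4)}$.
\end{theorem}

\begin{proof}
The argument of a node is continuous. So it is either nonpositive on the given
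open set or positive on a smaller nonempty open set. Treating the nodes one
after another, we find an open set on which each activation acts as $0$ or as
$t^s$. Thus $p$ equals, as a polynomial, the output of the network with these
activations. This output has degree at most $s^L$, while almost every $p$ has
degree $n$.

There are countably many choices of the widths, the positions of the nonzero
weights and these activations. For each choice, the coefficients of $x^\nu$,
$\nu\in\Lambda$, in the output are given by a polynomial map $\bbR^W\to\bbR^N$.
Its image is a null set if $W<N$. If the widths are $K_1,\ldots,K_L$, then
$W\le dK_1+\sum_\ell K_\ell K_{\ell+1}+K_L+K+1$. Moreover,
\[
\sum_\ell K_\ell K_{\ell+1}\le
\Big(\sum_{\ell\text{ odd}}K_\ell\Big)\Big(\sum_{\ell\text{ even}}K_\ell\Big)
\le\frac{K^2}4.
\]

Finally, the last layer gives $p=b+\sum_{j=1}^{K_L}\epsilon_jq_j^s$ with
$\epsilon_j\in\{0,\pm1\}$ and $\deg q_j\le s^{L-1}$. This expression has
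$1+K_L\binom{s^{L-1}+d}{d}$ real parameters, and the same null set argument
applies.
\end{proof}

So in each fixed dimension, and for every downward closed set, one network is
optimal in all three measures: exactly in depth, and up to constant factors in
nodes and weights. For total degree spaces we can also describe what happens as
$d$ grows. The proof is in the appendix.

\begin{theorem}\label{thm:total}
Let $n\ge2$, $d\ge1$ and $L\ge\lceil\log_sn\rceil$. Put
\[
N=\binom{n+d}{d},\qquad D=\binom{s^{L-1}+d}{d},\qquad
K_*=\max\Big\{\sqrt N,\ \frac ND\Big\}.
\]
Every polynomial of total degree at most $n$ in $d$ variables is realized by a
$\sigma_s$ network with at most $L$ hidden layers, at most $C(n+d)^4K_*$ nodes
and at most $CN$ nonzero weights. For almost every such polynomial, every
$\sigma_s$ network with at most $L$ hidden layers that realizes it has at least
$K_*/\sqrt{d+4}$ nodes.
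\end{theorem}

\begin{remark}
The factor $C^d$ in Theorem~\ref{thm:main} is necessary for every $s\ge3$. Take
$n=s^L$ and $d=(6^6-1)n$. The inequalities $(a/k)^k\le\binom ak\le(ea/k)^k$ give
\[
\sqrt N\ge216^n,\qquad D\le(6^6es)^{n/s}\le108^n.
\]
By Theorem~\ref{thm:lower}, at least $2^{n-1}\sqrt N$ nodes are needed at
minimal depth, and $n$ is proportional to $d$. With one more hidden layer we
have $D=N$, and $C(n+d)^4\sqrt N$ nodes suffice by Theorem~\ref{thm:total}.
\end{remark}

\section{Approximating general smooth functions}

To approximate a smooth function, we project it onto a suitable space
$P_\Lambda$ and apply Theorem~\ref{thm:main}. We do this for Jacobi-weighted
Sobolev spaces, the setting of \cite{LTY,ChebNet}. Fix
$\alpha,\beta\in(-1,\infty)^d$. For $r\in\bbN_0^d$ put
\[
[u]_r^2=\int_{[-1,1]^d}|\partial^ru|^2\prod_{j=1}^d
(1-x_j)^{\alpha_j+r_j}(1+x_j)^{\beta_j+r_j}\,dx.
\]
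Thus $[u]_0$ is the weighted $L^2$ norm. Let $\hat u_\nu$ be the coefficients of
$u$ in the orthonormal tensor Jacobi basis. We use the standard identity (see
\cite{SW}), valid when $[u]_{r'}<\infty$ for all $r'\le r$,
\begin{equation}\label{eq:jacobi}
[u]_r^2=\sum_{\nu\ge r}\hat u_\nu^2\prod_{j=1}^d\prod_{l=0}^{r_j-1}
(\nu_j-l)(\nu_j+\alpha_j+\beta_j+l+1).
\end{equation}

\begin{theorem}\label{thm:smooth}
Let $m\ge1$ be an integer and $0<\veps<1/2$. In each of the following cases
there is a $\sigma_s$ network $\Phi$ with $[u-R(\Phi)]_0\le\veps$ that has
$\frac1m\log_s\frac1\veps+\cO(1)$ hidden layers, $\cO(\sqrt{N_\veps})$ nodes and
$\cO(N_\veps)$ nonzero weights:
\begin{itemize}
\item[(a)] $\sum_{|r|\le m}[u]_r^2\le1$, with $N_\veps=\veps^{-d/m}$;
\item[(b)] $\sum_{r\in\{0,\ldots,m\}^d}[u]_r^2\le1$, with
$N_\veps=\veps^{-1/m}(\log\frac1\veps)^{d-1}$.
\end{itemize}
The weights are affine functions of $u$. The implied constants depend on
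$s,d,m,\alpha,\beta$.
\end{theorem}

\begin{proof}
For $\nu\ge r$, the double product in \eqref{eq:jacobi} is at least a positive
constant times $\prod_j(\nu_j+1)^{2r_j}$. Let $k\ge m+2$ be an integer, and let
$p$ be the orthogonal projection of $u$ onto $P_\Lambda$, where $\Lambda$ is
chosen as follows.

In case (a), take $\Lambda=\{0,\ldots,k\}^d$. Then $N=(k+1)^d$ and $n=dk$. Every
$\nu\notin\Lambda$ has some $\nu_j>k$. Applying \eqref{eq:jacobi} to the
derivatives $\partial_j^mu$ gives $[u-p]_0=\cO(k^{-m})$.

In case (b), take $\Lambda=\{\nu:\prod_j(\nu_j+1)\le k\}$. Then
$N\le k(1+\ln k)^{d-1}$ and $n=k-1$. For $\nu\notin\Lambda$, choose $r_j=m$ if
$\nu_j\ge m$ and $r_j=0$ otherwise. Then
$\prod_j(\nu_j+1)^{r_j}\ge m^{-md}k^m$, and again $[u-p]_0=\cO(k^{-m})$.

In both cases, choose $k$ of order $\veps^{-1/m}$ and take $\Phi=\Phi_p$.
\end{proof}

\begin{remark}
In case (a), the networks of \cite{LTY,ChebNet} have
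$\cO(\frac dm\log\frac1\veps+d)$ layers and $\cO(\veps^{-d/m})$ nodes.
Theorem~\ref{thm:smooth} removes the factor $d$ from the leading term of the
depth and halves the exponent in the number of nodes. For ReLU networks, a
corresponding rate in terms of the width was proved, up to logarithms and by a
different method, in \cite{LSYZ}.
\end{remark}

\section{Stability of RootNets}

The stability of ChebNets is explained in \cite{ChebNet} by computed condition
numbers of a change of basis. Here we prove a bound for the whole network.

\begin{theorem}\label{thm:stable}
There is a constant $C$, depending only on $s$, with the following property. Let
$p\in P_\Lambda$ satisfy $|p|\le1$ on $[-1,1]^d$, and let $\Phi_p$ be the
network of Theorem~\ref{thm:main}. Then all weights of $\Phi_p$ are bounded by
$N^C$. If $\tilde\Phi$ is obtained by changing each nonzero weight by at most
$\eta\le N^{-C}$, then
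\[
|R(\tilde\Phi)(x)-p(x)|\le N^C\eta\qquad\text{for all }x\in[-1,1]^d.
\]
\end{theorem}

\begin{proof}
Fix $x\in[-1,1]^d$. We use the maximum row sum norm, which is multiplicative
under Kronecker products. We write $y\preceq y'$ if $|y|\le N^Cy'$ with $C$
depending only on $s$, and in particular not on the layer. Since $N\ge3$, this
notation absorbs constant factors.

\medskip\noindent\textbf{(1) The exact network.}
The integral formula for Chebyshev coefficients and \eqref{eq:box} give
$|c_\nu|\le2^{\#\{j:\nu_j>0\}}\le N$. By \eqref{eq:basis}, $\|a\|_1\le N^4$ for
both schemes. By Lemma~\ref{lem:net}, all weights are $\preceq1$.

Let $u$ be a subword of some $w_\nu$. By \eqref{eq:EME}, the product of its
letters in one register has the form $M(x_j)^k$ or
$\xi\,M(x_j)^kE\,M(x_{j'})^{k'}$, where $|\xi|\le1$ and $0\le k,k'\le n$. Since
$|U_{k-1}|\le k$ on $[-1,1]$, Lemma~\ref{lem:cheb}(a) gives
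\begin{equation}\label{eq:kappa}
\|V(u)\|\le\kappa:=(2n+1)^6\preceq1.
\end{equation}
In both schemes, all words in the $\cD_\ell$ are such subwords. Hence all
factors, node values and gate outputs of the exact network are $\preceq1$.

\medskip\noindent\textbf{(2) The error made in one gate.}
We mark perturbed quantities with a tilde. The perturbed output of a gate is
defined by applying the exact linear combinations from Lemma~\ref{lem:prod} to
its perturbed nodes. Let $H_\ell$ be the statement that
$\|\tilde z_k-z_k\|_\infty\le1$ for all $k\le\ell$. Clearly $H_0$ holds. Assume
$H_{\ell-1}$.

There are at most $CN$ nonzero weights. So for every $k\le\ell$, the vector
$\tilde A_k\tilde z_{k-1}+\tilde b_k$ differs from $A_k\tilde z_{k-1}+b_k$ by
$\preceq\eta$, and both vectors are $\preceq1$. With the second vector as
argument, each gate of layer $k$ would multiply exactly the factors formed from
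the perturbed outputs of layer $k-1$, or from the letters if $k=1$. Since
$\sigma_s$ is Lipschitz on $[-y,y]$ with constant $sy^{s-1}$, every gate in the
first $\ell$ layers satisfies
\begin{equation}\label{eq:local}
\text{perturbed output}=\text{product of perturbed factors}+\Delta,\qquad
\|\Delta\|\le\zeta:=N^{C_1}\eta.
\end{equation}
Here $C_1$ depends only on $s$.

\medskip\noindent\textbf{(3) Propagation of the errors.}
Consider the word gate of $w\in\cD_k$, $k\le\ell$. Unfold its recursive
factorization into an $s$-ary tree. This tree has at most $s^{L-1}<n$ internal
vertices. Expand \eqref{eq:local} along the tree. We obtain one term for each
set of internal vertices in which no vertex is a descendant of another. The term
is the product along $w$, with the subword below each chosen vertex replaced by
the corresponding $\Delta$. If $r$ vertices are chosen, it consists of $r$
matrices $\Delta$ and the values of $r+1$ subwords, which may be empty. The term
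with $r=0$ is $V(w)$. By \eqref{eq:kappa}, the error of this gate is at most
\[
\sum_{r\ge1}\binom nr\kappa^{r+1}\zeta^r
=\kappa\big((1+\kappa\zeta)^n-1\big)\le2n\kappa^2\zeta\preceq\eta,
\]
provided that $n\kappa\zeta\le1$.

The factors of a tail gate involve only words from the $\cD_k$, and
$\|a\|_1\le N^4$. So the error of a tail gate is also $\preceq\eta$. The error
of a carry gate is a sum of at most $N$ errors of tail gates and at most $L$
matrices $\Delta$, and is again $\preceq\eta$.

Thus all gate outputs in the first $\ell$ layers have errors $\preceq\eta$. It
follows that $A_\ell(\tilde z_{\ell-1}-z_{\ell-1})\preceq\eta$, and then, by
step~(2), that $\tilde z_\ell-z_\ell\preceq\eta$. These estimates used only
$H_{\ell-1}$, so their exponents do not depend on $\ell$. If $\eta\le N^{-C}$
with $C$ large enough, then $n\kappa\zeta\le1$ and $H_\ell$ follows. By
induction, $H_L$ holds and all gate outputs have errors $\preceq\eta$. The
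output layer adds at most $N+1$ of them, and perturbing its weights contributes
a further error $\preceq\eta$.
\end{proof}

\begin{remark}
For $0<\veps<1$, rounding the weights to multiples of a power of two of order
$\veps N^{-C}$ changes the output by at most $\veps$ on $[-1,1]^d$. So
$\cO(\log(N/\veps))$ bits per weight suffice. We make no stability claim for the
networks of Theorem~\ref{thm:total}, which may use monomial coefficients.
\end{remark}

\section{Conclusion}

We have improved the ChebNet theorems of \cite{ChebNet} for every fixed
activation power and every downward closed polynomial space. RootNets have the
least possible depth and $\cO(N)$ nonzero weights in all dimensions. In each
fixed dimension they have $\cO(\sqrt N)$ nodes, which is optimal, and their
sensitivity to errors in the weights is polynomial in $N$. For $s\ge3$ the
constant in the node count must grow exponentially with the dimension. For $s=2$
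we do not know whether a factor polynomial in $n+d$ suffices for all downward
closed sets, as it does for total degree spaces. We have not optimized the
exponent in Theorem~\ref{thm:stable} or studied how RootNets behave under
training.

\appendix
\section{Total degree spaces in arbitrary dimension}

Here we prove Theorem~\ref{thm:total}. With an extra variable $x_0=1$, the
monomials of degree at most $n$ correspond to the $N$ indices
$\nu\in\bbN_0^{d+1}$ with $|\nu|=n$. As in \cite{Lovett}, we cover these indices
by sums of two small sets. The depth constraint now restricts the degrees of the
two summands, and we need the following two lemmas.

Fix a nonempty set $J\subset\{0,\ldots,d\}$ and an integer $1\le k\le n$. Let
$\cB$ be the set of $\beta\in\bbN_0^{d+1}$ that are supported in $J$ and have
$|\beta|=k$. Call $\nu$ \emph{admissible} if $|\nu|=n$ and
$\sum_{j\in J}\nu_j\ge k$. For $\alpha\in\bbN_0^{d+1}$ with $|\alpha|=n-k$, let
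$r(\alpha)=\#\{j\in J:\alpha_j>0\}$ and
\[
\varphi(\alpha)=\binom{k+r(\alpha)-1}{k}^{-1}\quad\text{if }r(\alpha)\ge1,
\qquad\varphi(\alpha)=1\quad\text{if }r(\alpha)=0.
\]

\begin{lemma}\label{lem:frac}
For every admissible $\nu$,
\[
1\le\sum_{\beta\in\cB,\ \beta\le\nu}\varphi(\nu-\beta)\le k+1.
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
There is a set $\cA$ of indices with $|\alpha|=n-k$ such that $\cA+\cB$ contains
every admissible $\nu$ and $|\cA|\le1+(k+1)N\ln N/|\cB|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frac}]
If $\sum_{j\in J}\nu_j=k$, the sum has one term, equal to $1$. Suppose that
$\sum_{j\in J}\nu_j>k$. We differentiate a probability, as in Russo's formula
\cite{Russo}. For $t\in[0,1]$, let $\xi_j\in\{0,\ldots,\nu_j\}$, $j\in J$, be
independent random variables with $\Pr(\xi_j\ge b)=t^b$ for $0\le b\le\nu_j$.
Thus $\Pr(\xi_j=b)$ equals $t^b(1-t)$ for $b<\nu_j$ and $t^b$ for $b=\nu_j$. The
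polynomial $F(t)=\Pr(\sum_j\xi_j>k)$ satisfies $F(0)=0$ and $F(1)=1$.

Give each $\xi_j$ its own parameter $t_j$. Condition on the other variables and
put $b=k-\sum_{l\ne j}\xi_l$. The conditional probability of the event is
$t_j^{b+1}$ if $0\le b<\nu_j$, and it does not depend on $t_j$ otherwise. Adding
the partial derivatives and setting all $t_j=t$, we get
\[
F'(t)=\sum_{\beta\in\cB,\ \beta\le\nu}Z_\beta\,t^k(1-t)^{r_\beta-1},\qquad
r_\beta=r(\nu-\beta)\ge1,\qquad
Z_\beta=\sum_{j\in J:\ \beta_j<\nu_j}(\beta_j+1).
\]
Since $\int_0^1t^k(1-t)^{r-1}dt=k!\,(r-1)!/(k+r)!$, integration gives
\[
1=\sum_{\beta\in\cB,\ \beta\le\nu}\frac{Z_\beta}{k+r_\beta}\,\varphi(\nu-\beta).
\]
We have $r_\beta\le Z_\beta\le k+r_\beta$, so each fraction lies between
$1/(k+1)$ and $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Every sum $\alpha+\beta$ with $|\alpha|=n-k$ and $\beta\in\cB$ is admissible.
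Summing the upper bound of Lemma~\ref{lem:frac} over all admissible $\nu$ gives
$|\cB|\sum_\alpha\varphi(\alpha)\le(k+1)N$.

We now use the usual random covering with alterations \cite{AS}. Select each
$\alpha$ independently with probability $\min\{1,\varphi(\alpha)\ln N\}$. By the
lower bound of Lemma~\ref{lem:frac}, a given admissible $\nu$ stays uncovered
with probability at most $1/N$. Add one suitable $\alpha$ for each uncovered
$\nu$. The expected size of the resulting set is at most
$1+\ln N\sum_\alpha\varphi(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound we may
assume $L\le\lceil\log_sn\rceil+1$, since $K_*=\sqrt N$ for every
$L\ge\lceil\log_sn\rceil+1$.

Let $\Gamma(k,u)=\binom{k+u-1}{k}$, which is $|\cB|$ when $|J|=u$. Start from
$k=\lceil n/s\rceil$ and $u=\lfloor d/2\rfloor+1$. At this point
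\[
\Gamma(k,u)\le(d+1)\binom{\lfloor n/2\rfloor+\lfloor d/2\rfloor}{\lfloor d/2\rfloor}
\le(d+1)\sqrt N,
\]
because $\binom ab^2\le\binom{2a}{2b}$. Increase $u$ in unit steps up to $d+1$,
and then increase $k$ in unit steps up to $\min\{n,s^{L-1}\}$. Each step
multiplies $\Gamma$ by at most $n+d$, and the final value is $\min\{N,D\}$. Stop
as soon as $\Gamma\ge\sqrt N$, or at the end if this never happens. Then
\begin{equation}\label{eq:Gamma}
\min\{\sqrt N,D\}\le\Gamma(k,u)\le(n+d)\sqrt N.
\end{equation}

Let $J_1$ consist of the first $u$ and $J_2$ of the last $u$ elements of
$\{0,\ldots,d\}$. Every $\nu$ with $|\nu|=n$ is admissible for one of these
sets. This is clear if $u=d+1$. Otherwise
$k=\lceil n/s\rceil\le\lceil n/2\rceil$, and the claim follows from
$J_1\cup J_2=\{0,\ldots,d\}$. Apply Lemma~\ref{lem:cover} to both sets and take
unions. We obtain sets $\cA$ and $\cB$ such that every $\nu$ can be written as
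$\alpha+\beta$ with $\alpha\in\cA$ and $\beta\in\cB$. By \eqref{eq:Gamma} and
$\ln N\le n+d$,
\[
|\cA|+|\cB|\le C(n+d)^2K_*.
\]

We use the scalar letters $1,x_1,\ldots,x_d$. Since $n/s\le k\le s^{L-1}$, we
have $|\beta|\le s^{L-1}$ and $|\alpha|\le(s-1)s^{L-1}$. After padding with the
letter $1$, write $x^\beta$ as a sorted word of length $s^{L-1}$ and $x^\alpha$
as a sorted word of length $(s-1)s^{L-1}$. Fix one decomposition of each $\nu$,
and let $w_\nu$ be the word of $\beta$ followed by the word of $\alpha$. Let
$\cD_\ell$ be the set of $\ell$-blocks of these words, and factor each $w_\nu$
at level $L$.

There are at most $|\cA|$ tails, and $|\cD_{L-1}|\le|\cB|+(s-1)|\cA|$. Every
word in $\cD_{L-1}$ has at most $d+1$ runs. By Lemma~\ref{lem:runs}, the cost of
this scheme is at most
\[
C(d+1)L\,(|\cA|+|\cB|)\le C(n+d)^4K_*.
\]
If the cost is at most $6N$, apply Lemma~\ref{lem:net} with the monomial
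coefficients of the polynomial. Otherwise use the cheaper scheme from step~(2)
of the proof of Theorem~\ref{thm:main}. In both cases the network has at most
$L$ hidden layers, $C(n+d)^4K_*$ nodes and $CN$ nonzero weights.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cybenko}
Cybenko, G.: Approximation by superpositions of a sigmoidal function.
Math. Control Signals Systems \textbf{2}, 303--314 (1989)

\bibitem{Yarotsky}
Yarotsky, D.: Error bounds for approximations with deep ReLU networks.
Neural Networks \textbf{94}, 103--114 (2017)

\bibitem{OS}
Opschoor, J.A.A., Schwab, C.: Deep ReLU networks and high-order finite element
methods II: Cheby\v{s}ev emulation. arXiv:2310.07261

\bibitem{Mhaskar}
Mhaskar, H.N.: Approximation properties of a multilayered feedforward artificial
neural network. Adv. Comput. Math. \textbf{1}, 61--80 (1993)

\bibitem{LTY}
Li, B., Tang, S., Yu, H.: Better approximations of high dimensional smooth
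functions by deep neural networks with rectified power units.
Commun. Comput. Phys. \textbf{27}, 379--411 (2020)

\bibitem{PowerNet}
Li, B., Tang, S., Yu, H.: PowerNet: Efficient representations of polynomials and
smooth functions by deep neural networks with rectified power units.
J. Math. Study \textbf{53}, 159--191 (2020)

\bibitem{ChebNet}
Tang, S., Li, B., Yu, H.: ChebNet: Efficient and stable constructions of deep
neural networks with rectified power units via Chebyshev approximation.
arXiv:1911.05467

\bibitem{OSZ}
Opschoor, J.A.A., Schwab, C., Zech, J.: Exponential ReLU DNN expression of
holomorphic maps in high dimension. Constr. Approx. \textbf{55}, 537--582 (2022)

\bibitem{HMX}
He, J., Mao, T., Xu, J.: Expressivity and approximation properties of deep
neural networks with ReLU$^k$ activation. arXiv:2312.16483

\bibitem{HuXu}
Hu, J., Xu, S.: Exact neural representation of piecewise polynomials: Optimal
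depth and function spaces. arXiv:2612.12557

\bibitem{PS}
Paterson, M.S., Stockmeyer, L.J.: On the number of nonscalar multiplications
necessary to evaluate polynomials. SIAM J. Comput. \textbf{2}, 60--66 (1973)

\bibitem{CCS}
Chen, H., Chillotti, I., Song, Y.: Improved bootstrapping for approximate
homomorphic encryption. In: EUROCRYPT (2019)

\bibitem{BMTH}
Bossuat, J.-P., Mouchet, C., Troncoso-Pastoriza, J., Hubaux, J.-P.: Efficient
bootstrapping for approximate homomorphic encryption with non-sparse keys.
In: EUROCRYPT (2021)

\bibitem{Lovett}
Lovett, S.: Computing polynomials with few multiplications.
Theory of Computing \textbf{7}, 185--188 (2011)

\bibitem{KTB}
Kileel, J., Trager, M., Bruna, J.: On the expressive power of deep polynomial
neural networks. In: NeurIPS (2019). arXiv:1905.12207

\bibitem{FOS}
Fr\"oberg, R., Ottaviani, G., Shapiro, B.: On the Waring problem for polynomial
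rings. Proc. Natl. Acad. Sci. USA \textbf{109}, 5600--5602 (2012)

\bibitem{DR}
Dao, K., Rodriguez, J.I.: Minimal filling architectures for polynomial neural
networks. arXiv:2605.09609

\bibitem{SW}
Shen, J., Wang, L.-L.: Sparse spectral approximations of high-dimensional
problems based on hyperbolic cross. SIAM J. Numer. Anal. \textbf{48},
1087--1109 (2010)

\bibitem{LSYZ}
Lu, J., Shen, Z., Yang, H., Zhang, S.: Deep network approximation for smooth
functions. SIAM J. Math. Anal. \textbf{53}, 5465--5506 (2021)

\bibitem{Russo}
Russo, L.: On the critical percolation probabilities.
Z. Wahrsch. Verw. Gebiete \textbf{56}, 229--237 (1981)

\bibitem{AS}
Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)

\end{thebibliography}

\end{document}
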